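# Detecting a Restart of a Gaussian Process: A Sharp Threshold in the Memory Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance structural break in a Gaussian Process (GP) replaces the kernel and makes the data on its two sides independent. We ask whether the second effect alone, which we call a *restart*, can be detected at an unknown position. For spectral densities with finitely many power singularities and memory exponents $d_k$, we prove that consistent detection is possible exactly when
$$\kappa=\sum_k\Big(\frac{d_k\tan\pi d_k}{\pi}-\frac{d_k^2}{2}\Big)\ge 1 .$$
In particular, two independent fractional Brownian motions joined at a uniform random time have a law equivalent to that of a single one if and only if $|H-1/2|<0.4582\ldots$. The localization error is bounded when $\kappa>1$, and its exponent follows the arcsine law when $\kappa=1$. We also find the limit law of the optimal online delay and show that Bayesian Online Change Point Detection (BOCPD) attains it.

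## 1 Introduction

*Change point detection* (CPD) divides a time series into segments that can be modeled separately. For independent observations, a *change point* (CP) is meaningful only if some parameter changes. For dependent observations, a process may also keep all of its parameters and forget its past. This happens when two recordings of the same source are concatenated.

Restarts are built into GP methods for CPD. With fixed hyperparameters, they are the only CPs in the generative model of BOCPD [Adams and MacKay, 2007; Saatçi et al., 2010]. Han et al. [2019] confirm the CPs of BOCPD with a likelihood ratio test for a covariance structural break, and a restart is the case of that break in which the two kernels agree.

Existing optimality results concern other changes. Offline methods treat changes of the mean [Keshavarz et al., 2018; Verzelen et al., 2020] or of the memory parameter [Bardet and Kammoun, 2007]. Classical online theory assumes that evidence grows linearly after the CP [Lai, 1998; Tartakovsky and Veeravalli, 2005]. Liang et al. [2021] allow nonlinear growth but explicitly exclude logarithmic growth, which is the rate that arises here.

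The closest precedent we know is that of Davis and Monroe [1984]. They showed that Brownian motion with a randomly started square-root drift is absolutely continuous with respect to Wiener measure for small amplitudes and singular for large ones. Random shifts of this kind belong to the theory of Gaussian multiplicative chaos [Kahane, 1985; Shamov, 2016]. A restart has no drift and no amplitude, and its log likelihood ratio is quadratic in the data.

In this paper, we determine when a restart can be detected, how accurately it can be located, and how long an online algorithm must wait. One explicit index governs all three problems, and we solve each of them at the critical value as well.

## 2 Background

### 2.1 GP Models and Assumptions

Let $\mathcal B$ be the class of absolutely continuous periodic functions $v$ with $\|v'(\cdot+s)-v'\|_{L^1}=O(|s|^\beta)$ for some $\beta\in(0,1)$. We consider a real, centered, stationary Gaussian sequence with known spectral density
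$$f(z)=g(z)\prod_{k=1}^{\nu}|z-\zeta_k|^{-2d_k},\qquad z=e^{i\theta}.\tag{1}$$
Here $\nu\ge0$, the $\zeta_k$ are distinct points of the unit circle, $0<|d_k|<1/2$, and $\log g\in\mathcal B$.

The last condition holds if $g$ is positive, smooth away from $\theta=0$, and of the form $A+|\theta|^\gamma B$ near $0$, with $A,B$ smooth and $\gamma>0$. Thus (1) covers the following models.

- The Radial Basis Function kernel, with $\nu=0$.
- Stationary invertible ARFIMA models and their cyclical and seasonal versions.
- Fractional Gaussian noise with Hurst index $H$, with $d=H-1/2$.
- The rational quadratic kernel of shape $\alpha<1/2$, with or without white observation noise, with $d=1/2-\alpha$.

### 2.2 Tests for the Covariance Structural Break

We observe $x_{1:n}$. Write $p[a,b]$ for the stationary density of $x_{a:b}$. The null hypothesis $\mathbb H_0$ and the hypothesis $\mathbb H_{1,t}$ of a restart at $t$ have densities
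$$p_0=p[1,n],\qquad p_t=p[1,t]\,p[t+1,n],$$
and laws $\mathbb P_0,\mathbb P_t$. Fix $\epsilon\in(0,1/2)$ and let $\mathcal C_n=\{t:\epsilon n\le t\le(1-\epsilon)n\}$. As in [Han et al., 2019], the error of a test $\mathfrak T$ is
$$\varphi_n(\mathfrak T)=\mathbb P_0(\mathfrak T=1)+\max_{t\in\mathcal C_n}\mathbb P_t(\mathfrak T=0).$$

The generalized likelihood ratio test (GLRT) thresholds $\max_t p_t/p_0$. The guarantee of Han et al. assumes bounded data and needs the expected log likelihood ratios under the two hypotheses to differ by order $n$. For a restart they differ by $O(\log n)$, so that guarantee does not apply.

## 3 CPD of a Restart

This section presents the threshold for offline detection and localization. All proofs are in Appendix A.

### 3.1 Motivational Examples

A restart of white noise changes nothing. A restart of an AR(1) sequence produces one atypical transition, which is lost among $n$ others. A restart of fractional Gaussian noise removes a comparable amount of correlation at each of about $\log n$ scales. The cost of searching over $n$ positions is also of order $\log n$, so the exact constants decide the outcome.

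### 3.2 Likelihood Ratio at a Known Position

The log likelihood ratio from $a$ samples before $t$ and $b$ samples after it is
$$\ell(a,b)=\log\frac{p[t-a+1,t]\;p[t+1,t+b]}{p[t-a+1,t+b]}.$$
Under $\mathbb P_t$, the joint law of these variables does not depend on $t$.

**Definition 1.** For $f$ as in (1), set
$$\kappa=\sum_k\Big(\frac{d_k\tan\pi d_k}{\pi}-\frac{d_k^2}{2}\Big),\qquad 
\sigma^2=\sum_k\frac{\tan^2\pi d_k}{\pi^2}\,(1+\pi d_k\tan\pi d_k).$$

**Lemma 3.1.** *The canonical correlations $\rho_i$ between adjacent blocks of lengths $a,b$ of the stationary sequence are bounded by a constant $\rho_0<1$. For every even $\phi\in C^\infty(-1,1)$ with $\phi(0)=0$, uniformly in $a,b\ge1$,*
$$\sum_i\phi(\rho_i)=\frac{\log(a\wedge b)}{2\pi}\sum_k\int_{\mathbb R}\phi\Big(\frac{\sin\pi d_k}{\cosh\pi x}\Big)dx+O(1).$$

This logarithmic density is known for truncated Hankel matrices [Widom, 1966; Fedele, 2020]. We need it for the different truncation imposed by a finite sample.

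**Theorem 3.1.** *Under $\mathbb P_t$, uniformly in all block lengths,*
$$\mathbb E\,\ell(a,b)=\kappa\log(a\wedge b)+O(1),$$
$$\operatorname{Cov}\big(\ell(a,b),\ell(a',b')\big)=\sigma^2\log(a\wedge b\wedge a'\wedge b')+O(1).$$

The mean is the lautum information of the two blocks [Palomar and Verdú, 2008]. The opposite divergence, mutual information, is better known. Its coefficient is $\sum_k d_k^2/2$ by [Widom, 1973], and Norros and Saksman [2007] study it for separated intervals of fractional Brownian motion. That coefficient stays bounded as $|d_k|\to1/2$, whereas $\kappa$ diverges.

**Corollary 3.1.** *Let $\ell_j=\ell(2^j,2^j)$. As $J\to\infty$, the linear interpolation of $j/J\mapsto(\ell_j-\kappa j\log2)/\sqrt{J\log 2}$ converges in law in $C[0,1]$ to $\sigma$ times a standard Brownian motion.*

### 3.3 Tests for a Restart at an Unknown Position

**Definition 2.** Fix $L\ge2$. An interval $\mathcal C\subset\{1,\dots,n-1\}$ has *scale* $J$ if $2^J/L\le|\mathcal C|\le L2^J$ and $2^{J+1}\le t\wedge(n-t)\le L2^J$ for all $t\in\mathcal C$.

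For suitable $L$, the set $\mathcal C_n$ has scale $J=\log_2n+O(1)$. All estimates below are uniform over intervals of scale $J$.

Given the true position $t\in\mathcal C$, divide the other candidates into the shells
$$D_j=\{s\in\mathcal C:2^j\le|s-t|<2^{j+1}\}\quad(0\le j<J),\qquad D_J=\{s\in\mathcal C:|s-t|\ge2^J\}.$$
Define
$$A_j=\sum_{s\in D_j}\frac{p_s}{p_t},\qquad W_j=j\log2-\ell_j,\qquad Z=\frac1{|\mathcal C|}\sum_{s\in\mathcal C}\frac{p_s}{p_0}.$$
We write $\bar{\mathbb P}$ for the law under which the true position is a uniform point $\tau$ of $\mathcal C$.

**Lemma 3.2.** *(a) For $t\in\mathcal C$, $j\le J$ and $y>0$, we have $\mathbb P_t(A_j>Ly^2e^{W_j})\le3/y$.*

*(b) Under $\bar{\mathbb P}$, we have $\max_{j\le J}\big[W_j-\log(1+\sum_{i<j}A_i)\big]\le O_P(J^{1/4})$.*

Lemma 3.2 reduces the posterior to the single sequence $W_j$, which behaves like a random walk with drift $(1-\kappa)\log 2$. Viewing the likelihood from the true position is the spine method for branching random walks [Lyons, 1997]. Here an exact factorization of $p_s/p_t$ replaces the independence of branches.

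**Lemma 3.3.** *Let $N$ be standard normal. Under $\bar{\mathbb P}$, as $J\to\infty$:*

1. *If $\kappa<1$, then $Z=O_P(1)$.*
2. *If $\kappa=1$, then $\log Z/(\sigma\sqrt{\log|\mathcal C|})\Rightarrow|N|$.*
3. *If $\kappa>1$, then $(\log Z-(\kappa-1)\log|\mathcal C|)/(\sigma\sqrt{\log|\mathcal C|})\Rightarrow N$.*

We use two tests. For a dyadic cell $I=(k2^j,(k+1)2^j]$, let $(v,w]$ be the union of $I$ and its two neighbors. If $(v,w]\subset(0,n]$, put
$$q_I=\frac{p[1,w]\;p[v+1,n]}{p[v+1,w]}.$$
This is a probability density under which the data to the left and right of $(v,w]$ are conditionally independent given the data inside it. Define the GLRT and a multiscale test by
$$\mathfrak T_{GLRT}=\mathbb I\Big(\max_{t\in\mathcal C_n}\frac{p_t}{p_0}\ge\frac{2n}{\delta}\Big),\qquad
\mathfrak T_{MS}=\mathbb I\Big(\max_I|I|\frac{q_I}{p_0}\ge\frac{2n\log_2n}{\delta}\Big).$$

**Theorem 3.2.** *We have $\inf_{\mathfrak T}\varphi_n(\mathfrak T)\to0$ if and only if $\kappa\ge1$. More precisely:*

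1. *If $\kappa<1$, then $\liminf_n\inf_{\mathfrak T}\varphi_n(\mathfrak T)>0$. Moreover, every sequence of tests whose type I error tends to $0$ has power tending to $0$ under $\bar{\mathbb P}$.*
2. *If $\kappa\ge1$ and $\delta\in(0,1)$, then $\varphi_n(\mathfrak T_{MS})\le\delta$ for all large $n$. If $\kappa>1$, the same holds for $\mathfrak T_{GLRT}$.*

Let $d_*=0.4582\ldots$ be the unique root in $(0,1/2)$ of $d\tan(\pi d)/\pi-d^2/2=1$.

**Corollary 3.2.** *Let $B,B'$ be fractional Brownian motions of Hurst index $H$, and let $\vartheta$ be uniform on $[0,1]$, all independent. The law of*
$$Y_s=B_{s\wedge\vartheta}+B'_{(s-\vartheta)_+},\qquad0\le s\le1,$$
*is equivalent to that of $B$ if $|H-1/2|<d_*$, and singular to it otherwise.*

### 3.4 Localization of a Restart

**Theorem 3.3.** *Let $\mathcal C=\mathcal C_n$. The suprema below are over all estimators.*

1. *If $\kappa<1$ and $m=o(n)$, then $\sup_{\hat\tau}\bar{\mathbb P}(|\hat\tau-\tau|\le m)\to0$.*
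2. *If $\kappa=1$ and $0<\gamma<1$, then*
$$\sup_{\hat\tau}\bar{\mathbb P}(|\hat\tau-\tau|\le n^\gamma)\to\frac2\pi\arcsin\sqrt\gamma .$$
*The posterior median attains this limit for every $\gamma$.*
3. *If $\kappa>1$, the maximum likelihood estimator satisfies $\hat\tau-t=O_P(1)$ under $\mathbb P_t$, uniformly in $t\in\mathcal C_n$.*

At the threshold, the attainable resolution is itself random. It is the scale at which $W_j$ is largest.

## 4 Bayesian Online CPD of a Restart

### 4.1 Bayesian Online CPD

Consider the generative model of BOCPD with constant hazard $1/\lambda$. After each time $t\ge1$, the process restarts with probability $1/\lambda$, independently of everything else. Let $\tau$ be the first restart. The best probability of detecting it within $m$ steps is
$$V(\lambda,m)=\sup_T\mathbb P(\tau<T\le\tau+m),$$
where $T$ ranges over stopping times of the observations.

The run length posterior gives the odds that at least one restart has occurred. Let $T_{BO}$ be the first time these odds reach $\log\lambda$. This is the rule of Shiryaev [1963] applied to the output of BOCPD, and it does not depend on $m$.

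### 4.2 Theoretical Analysis of the Delay

**Theorem 4.1.** *Let $\lambda\to\infty$ and $m=m_\lambda$, and let $\Phi$ be the standard normal distribution function.*

1. *If $\kappa<1$ and $m=o(\lambda)$, then $V\to0$.*
2. *If $\kappa=1$ and $\log(\lambda/m)/(\sigma\sqrt{\log\lambda})\to z>0$, then $V\to2-2\Phi(z)$.*
3. *If $\kappa>1$ and $(\kappa\log m-\log\lambda)/(\sigma\sqrt{\log m})\to z\in\mathbb R$, then $V\to\Phi(z)$.*

*In cases 2 and 3, $T_{BO}$ attains the limit.*

The optimal delay is therefore $\lambda^{1/\kappa+o(1)}$ when $\kappa\ge1$.

The theorem also limits Confirmatory BOCPD [Han et al., 2019], which uses $x_{t-m:t+m}$ to confirm a CP at $t$. Its first confirmation is a stopping time, so it identifies $\tau$ with probability at most $V(\lambda,m)$. For $\kappa\ge1$, the half window must be at least $\lambda^{1/\kappa-o(1)}$. For $\kappa<1$, no half window of size $o(\lambda)$ suffices, whichever test is used.

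## 5 Numerical Evaluations

Table 1 evaluates the condition $\kappa\ge1$. Its entries come from Definition 1, and no simulation is involved.

| Model | A restart is consistently detectable |
|---|---|
| Radial Basis Function kernel, invertible ARMA | never |
| Fractional Gaussian noise | $H\le0.0418$ or $H\ge0.9582$ |
| ARFIMA | $\lvert d\rvert\ge0.4582$ |
| Rational quadratic kernel with $\alpha<1/2$ | $\alpha\le0.0418$ |
| One cyclical frequency ($\nu=2$) | $\lvert d\rvert\ge0.428$ |
| Seasonal fractional noise of period 12 | $\lvert d\rvert\ge0.297$ |

*Table 1: Detection thresholds, rounded.*

Fractional Gaussian noise with $H=0.9$ has only $\kappa\approx0.31$. With $H=0.98$ it has $\kappa\approx2.31$, and the delay exponent is about $0.43$. Since $\sigma\approx8.3$ at $d_*$ and the limits are in $\log n$, the transition should be expected to be gradual at practical sample sizes.

## 6 Conclusion

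For the kernels (1), a loss of dependence with no change of kernel is consistently detectable exactly when $\kappa\ge1$. The same index determines the localization error and the online delay. The impossibility results remain valid when the kernel is unknown, while our procedures use the kernel. We have not determined whether the GLRT itself is consistent at $\kappa=1$.

## References

- R. P. Adams and D. J. C. MacKay. Bayesian online changepoint detection. arXiv:0710.3742, 2007.
- J.-M. Bardet and I. Kammoun. Detecting abrupt changes of the long-range dependence or the self-similarity of a Gaussian process. arXiv:0712.1456, 2007.
- V. I. Bogachev. *Gaussian Measures*. AMS, 1998.
- B. Davis and I. Monroe. Randomly started signals with white noise. *Ann. Probab.* 12, 1984.
- E. Fedele. The spectral density of Hankel operators with piecewise continuous symbols. *Integral Equations Operator Theory* 92, 2020.
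- J. Han, K. Lee, A. Tong and J. Choi. Confirmatory Bayesian online change point detection in the covariance structure of Gaussian processes. *IJCAI*, 2019.
- R. Hunt, B. Muckenhoupt and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. AMS* 176, 1973.
- M. Kac, W. L. Murdock and G. Szegő. On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.* 2, 1953.
- J.-P. Kahane. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9, 1985.
- H. Keshavarz, C. Scott and X. Nguyen. Optimal change point detection in Gaussian processes. *J. Statist. Plann. Inference* 193, 2018.
- T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44, 1998.
- Y. Liang, A. G. Tartakovsky and V. V. Veeravalli. Quickest change detection with non-stationary post-change observations. arXiv:2110.01581, 2021.
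- R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*, 1997.
- I. Norros and E. Saksman. Local independence of fractional Brownian motion. arXiv:0711.4809, 2007.
- D. P. Palomar and S. Verdú. Lautum information. *IEEE Trans. Inform. Theory* 54, 2008.
- L. Pastur and A. Pushnitski. Ergodic Hankel operators. arXiv:2509.25010, 2025.
- V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.
- Y. Saatçi, R. Turner and C. E. Rasmussen. Gaussian process change point models. *ICML*, 2010.
- A. Shamov. On Gaussian multiplicative chaos. *J. Funct. Anal.* 270, 2016.
- A. N. Shiryaev. On optimum methods in quickest detection problems. *Theory Probab. Appl.* 8, 1963.
- A. G. Tartakovsky and V. V. Veeravalli. General asymptotic Bayesian theory of quickest change detection. *Theory Probab. Appl.* 49, 2005.
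- N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. arXiv:2010.11470, 2020.
- H. Widom. Hankel matrices. *Trans. AMS* 121, 1966.
- H. Widom. Toeplitz determinants with singular generating functions. *Amer. J. Math.* 95, 1973.

## A Proofs for Sections 3 and 4

Integrals over the circle use normalized arc length. We write $\|\cdot\|_f$ for the norm of $L^2(f)$, $\|\cdot\|_1$ for the trace norm, and $\mathcal H$ for the Hardy space with basis $1,z,z^2,\dots$. For operators, $A\approx B$ means that $\|A-B\|_1$ is bounded independently of the block lengths and intervals involved.

We use three published results.

**Theorem A.1** [Hunt et al., 1973]. *If $f$ is an $A_2$ weight, as (1) is, the projections $\Pi_I$ that retain the Fourier coefficients in an interval $I\subset\mathbb Z$ are uniformly bounded on $L^2(f)$.*

**Theorem A.2** (see [Peller, 2003]). *If $v\in\mathcal B$, then $v'\in L^q$ for some $q>1$, the conjugate function of $v$ lies in $\mathcal B$, and the Hankel matrix $(\hat v(l+l'+1))_{l,l'\ge0}$ is trace class.*

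Indeed, $\mathcal B$ is the union of the Besov spaces $B^{1+\beta}_{1,\infty}$. The first two assertions are standard properties of these spaces. The third is Peller's criterion, since they lie in $B^1_{1,1}$.

**Theorem A.3** [Kac et al., 1953]. *Let $K$ be an even, positive definite Schwartz function, and let $K_U$ be the operator with kernel $K(u-v)$ on $L^2[0,U]$. For smooth $F$ with $F(0)=0$, we have $U^{-1}\operatorname{tr}F(K_U)\to\frac1{2\pi}\int_{\mathbb R}F(\hat K)$ as $U\to\infty$, where $\hat K(y)=\int K(u)e^{iuy}du$.*

**Lemma A.1.** *Let $A,B$ be bounded self-adjoint operators, and let $\phi\in C_c^\infty(\mathbb R)$ with $\phi(0)=0$. Then*
$$\|\phi(A)-\phi(B)\|_1\le C_\phi\|A-B\|_1,\qquad\|\phi(A+B)-\phi(A)-\phi(B)\|_1\le C_\phi\|AB\|_1 .$$

*Proof.* Duhamel's formula gives $\|e^{isA}-e^{isB}\|_1\le|s|\|A-B\|_1$. The function $D(s)=e^{is(A+B)}-e^{isA}-e^{isB}+1$ vanishes at $0$ and satisfies
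$$D'=i(A+B)D+iB(e^{isA}-1)+iA(e^{isB}-1).$$
Hence $\|D(s)\|_1\le s^2\|AB\|_1$. Integrate both bounds against $|\hat\phi|$, noting that $\int\hat\phi=0$. ∎

Let $\chi$ be the conjugate function of $\log g$. The outer function with $|h|^2=f$ is
$$h(z)=e^{(\log g+i\chi)/2}\prod_k(1-\bar\zeta_kz)^{-d_k}.$$
Its Taylor coefficients are real because $f$ is even. By Theorem A.2, the exponent extends to a Hölder function on the closed disc, say of order $\beta$.

Let $E_a$ be the orthogonal projection of $\mathcal H$ onto $\{hv:v\text{ a polynomial},\ \deg v<a\}$. Its matrix is real and symmetric. For $u\ge0$ and $x=\tanh u$, define the unit vector
$$e_k(u)(z)=\frac{\sqrt{1-x^2}}{1-x\bar\zeta_kz}.$$
Summing a geometric series gives
$$\langle e_k(u),e_k(v)\rangle=\operatorname{sech}(u-v),\qquad|\langle e_k(u),e_{k'}(v)\rangle|\le Ce^{-u-v}\quad(k\ne k').\tag{2}$$

**Lemma A.2.** *There is $\eta>0$ such that, for all $a\ge1$ and $u\ge0$,*
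$$\|E_ae_k(u)\|\le C(ae^{-2u})^{\eta},\qquad\|(1-E_a)e_k(u)\|\le C(ae^{-2u})^{-\eta}.$$

*Proof.* Write $\mathbf e=e_k(u)$, $w=x\zeta_k$ and $y=1-x\asymp e^{-2u}$.

For $\deg v<a$ we have $\langle hv,\mathbf e\rangle=\sqrt{1-x^2}\,h(w)v(w)$, and $|h(w)|\le Cy^{-d_k}$. Also $v(w)=\int v\bar D$, where $D(z)=\sum_{l<a}(\bar wz)^l$. Since $|D(z)|\le C\min(a,|z-\zeta_k|^{-1})$, we have $\int|D|^2/f\le Ca^{1-2d_k}$. The Cauchy–Schwarz inequality gives $\|E_a\mathbf e\|\le C(ay)^{1/2-d_k}$. Together with $\|E_a\mathbf e\|\le1$, this proves the first bound.

For the second bound we may assume $ay\ge1$. Put $\mu=\frac12\sqrt{y/a}\le y/2$, $\rho=1-\mu$, and $F(z)=\mathbf e(z)/h(\rho z)$. For $|z|=1$, let $\Delta$ be the distance from $z$ to the nearest singular point $\zeta_{k'}$. Then
$$\Big|1-\frac{h(z)}{h(\rho z)}\Big|\le\begin{cases}C(\mu^\beta+\mu/\Delta),&\Delta\ge\mu,\\ C\big(1+(\Delta/\mu)^{-d_{k'}}\big),&\Delta<\mu.\end{cases}$$
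Using $\int|\mathbf e|^2=1$ and $|\mathbf e|^2\le2/y$, we obtain
$$\|\mathbf e-hF\|^2\le C(\mu^{2\beta}+\mu/y).$$
This is at most a constant times a negative power of $ay$, since $\mu\le\mu/y=\frac12(ay)^{-1/2}$.

It remains to approximate $F$ by a polynomial. The function $F_1(z)=F(z/\sqrt\rho)$ is analytic on a neighborhood of the closed disc. On the circle $|F_1|\asymp|F|$, because $|1-sz|\asymp(1-s)+|1-z|$ for $s\in[0,1]$. Thus $\|F_1\|_f\le C$. Summation by parts gives
$$F-\Pi_{[0,a-1]}F=\sum_{l\ge a}(\rho^{l/2}-\rho^{(l+1)/2})\,\Pi_{[a,l]}F_1 .$$
By Theorem A.1, its norm in $L^2(f)$ is at most $C\rho^{a/2}\le Ce^{-\sqrt{ay}/4}$. Since $h\,\Pi_{[0,a-1]}F$ lies in the range of $E_a$, the second bound follows. ∎

### Proof of Lemma 3.1

*Step 1: the Hankel representation.* This step is classical [Peller, 2003]. For real polynomials $v_\pm$, send
$$\sum_lv_{+,l}X_{t+1+l}\mapsto hv_+,\qquad\sum_lv_{-,l}X_{t-l}\mapsto hv_-.$$
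Each map is an isometry into $\mathcal H$. The stationary covariance of the two variables is $\int\bar z\,\overline{hv_+}\,\overline{hv_-}\,\omega$, where $\omega=h/\bar h$. It is therefore represented by the real Hankel matrix $\Gamma=(\hat\omega(l+l'+1))$.

The canonical correlations are the singular values of $E_b\Gamma E_a$. Put
$$\mathsf S(G)=\begin{pmatrix}0&G^*\\G&0\end{pmatrix},\qquad S_{a,b}=\mathsf S(E_b\Gamma E_a).$$
The nonzero eigenvalues of $S_{a,b}$ are the nonzero $\pm\rho_i$. Theorem A.1 gives a constant $M$ with $\|Y_+\|\le M\|Y_+-Y_-\|$ for all linear functionals $Y_+$ of the future and $Y_-$ of the past. Hence $\rho_i\le\sqrt{1-M^{-2}}<1$.

*Step 2: a model operator.* The function $\omega$ is unimodular and of bounded variation, with a jump of modulus $2|\sin\pi d_k|$ at $\zeta_k$. Between jumps it is absolutely continuous, with $\omega'=i(\chi'-\sum_kd_k)\omega$.

Take $q>1$ with $\chi'\in L^q$, and let $q'$ be the dual exponent. Bounded variation gives $\|\omega(\cdot+s)-\omega\|_{L^{q'}}\le C|s|^{1/q'}$. By Hölder's inequality and $\chi\in\mathcal B$, the function $\omega'$ satisfies an $L^1$ Hölder condition. Removing the jumps of $\omega$ with sawtooth functions therefore leaves an element of $\mathcal B$.

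A sawtooth with unit jump at $\zeta$ has Fourier coefficients $\bar\zeta^{\,l}/(2\pi il)$ for $l\ne0$. Theorem A.2 now gives
$$\Gamma\approx\sum_kc_k\Big(\frac{\bar\zeta_k^{\,l+l'}}{l+l'+1}\Big)_{l,l'\ge0},\qquad|c_k|=\frac{|\sin\pi d_k|}{\pi}.$$
For an interval $I$, let
$$G_k(I)=c_k\int_Ie_k(u)e_k(u)^T\,du,\qquad G(I)=\sum_kG_k(I),$$
where the transpose is taken without conjugation. Truncating an integral representation in this way is also used by Pastur and Pushnitski [2025]. Since $1/(l+l'+1)=\int_0^1x^{l+l'}dx$ and $dx=(1-x^2)du$, we have $\Gamma\approx G([0,\infty))$, with the integral converging weakly.

Set $U=\frac12\log(a\wedge b)$. By Lemma A.2, with $\mathbf e=e_k(u)$,
$$\|(E_b\mathbf e)(E_a\mathbf e)^T-\mathbf e\mathbf e^T\,\mathbb I(u\le U)\|_1\le Ce^{-2\eta|u-U|}.$$
Integration in $u$ yields
$$S_{a,b}\approx\mathsf S(G([0,U])).\tag{3}$$

*Step 3: traces.* For bounded intervals $I,I'$,
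$$\|\mathsf S(G_k(I))\,\mathsf S(G_{k'}(I'))\|_1\le C\int_I\int_{I'}|\langle e_k(u),e_{k'}(v)\rangle|\,dv\,du .$$
By (2), it follows that
$$\mathsf S(G_k(I))\,\mathsf S(G_{k'}(I'))\approx0\quad\text{if }k\ne k'\text{ or }I,I'\text{ have disjoint interiors}.\tag{4}$$

Enlarge $\rho_0<1$ so that it exceeds every $|\sin\pi d_k|$. Replace $\phi$ by an even function in $C_c^\infty(\mathbb R)$ that agrees with it on $[-\rho_0,\rho_0]$. By (3), (4) and Lemma A.1,
$$2\sum_i\phi(\rho_i)=\operatorname{tr}\phi(S_{a,b})=\sum_k\operatorname{tr}\phi\big(\mathsf S(G_k([0,U]))\big)+O(1).$$

Multiplying $G_k(I)/c_k$ on both sides by the unitary $\operatorname{diag}(\zeta_k^l)$ gives a positive operator. By (2), its nonzero eigenvalues are those of the kernel $\operatorname{sech}(u-v)$ on $L^2(I)$. Thus $T_k(|I|)=\operatorname{tr}\phi(\mathsf S(G_k(I)))$ depends only on the length of $I$.

By (4) and Lemma A.1, $|T_k(U+U')-T_k(U)-T_k(U')|\le C$. Hence $|T_k(U)-T_k(lU)/l|\le C$ for all integers $l\ge1$. Let $l\to\infty$ and apply Theorem A.3. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi y/2)$, so
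$$T_k(U)=\frac U\pi\int_{\mathbb R}\phi\Big(\frac{\sin\pi d_k}{\cosh(\pi y/2)}\Big)dy+O(1).$$
Substituting $y=2x$ and $U=\frac12\log(a\wedge b)$ completes the proof. ∎

### Proof of Theorem 3.1

Under $\mathbb P_t$, the two isometries of Step 1 represent the data by one standard Gaussian vector $\xi$ indexed by the basis of $\mathcal H\oplus\mathcal H$. On the range of $E_a\oplus E_b$, the stationary covariance is $1+S_{a,b}$. With $\psi(s)=-s/(1+s)$, it follows that
$$\ell(a,b)=\tfrac12\langle\xi,\psi(S_{a,b})\xi\rangle+\tfrac12\operatorname{tr}\log(1+S_{a,b}).\tag{5}$$
Therefore
$$\mathbb E\,\ell(a,b)=\sum_i\Big(\frac{\rho_i^2}{1-\rho_i^2}+\frac12\log(1-\rho_i^2)\Big),\qquad\operatorname{Var}\ell(a,b)=\sum_i\frac{\rho_i^2(1+\rho_i^2)}{(1-\rho_i^2)^2}.$$

To apply Lemma 3.1, put $y=\sin^2\pi d/\cosh^2\pi x$. Let $M_0,M_1,M_2$ be the integrals of $-\log(1-y)$, $y/(1-y)$ and $y/(1-y)^2$ with respect to $dx/2\pi$. The substitution $v=\tanh\pi x$ gives
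$$M_1=\frac1{2\pi^2}\int_{-1}^1\frac{\sin^2\pi d\;dv}{\cos^2\pi d+v^2\sin^2\pi d}=\frac{d\tan\pi d}{\pi}.$$
The operator $\frac{\tan\pi d}{2\pi}\partial_d$ acts on the integrands as $y\partial_y$, so it sends $M_0$ to $M_1$ and $M_1$ to $M_2$. Since $M_0=0$ at $d=0$, we obtain $M_0=d^2$. The quantities $M_1-M_0/2$ and $2M_2-M_1$ are then the summands of $\kappa$ and $\sigma^2$. This proves the formulas for the mean and the variance.

For the covariance, suppose $U=\frac12\log(a\wedge b)\le U'=\frac12\log(a'\wedge b')$. Put $A=\mathsf S(G([0,U]))$ and $B=\mathsf S(G([U,U']))$, and cut off $\psi$ smoothly outside $[-\rho_0,\rho_0]$. By (3), (4) and Lemma A.1,
$$\psi(S_{a,b})\approx\psi(A),\qquad\psi(S_{a',b'})\approx\psi(A)+\psi(B).$$
Moreover $\psi(A)\psi(B)\approx0$, because $AB\approx0$ and $\psi(s)/s$ is bounded. The covariance $\frac12\operatorname{tr}\psi(S_{a,b})\psi(S_{a',b'})$ therefore equals $\operatorname{Var}\ell(a,b)+O(1)$. ∎

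### Proof of Corollary 3.1

A centered Gaussian quadratic form $Y$ satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. By Theorem 3.1, the fourth central moment of $\ell_j-\ell_i$ is thus at most $C(j-i)^2$, which gives tightness.

By (5), a fixed linear combination of the centered, rescaled values is a quadratic form with bounded variance and operator norm $O(J^{-1/2})$. Its cumulants of order at least three tend to zero. Theorem 3.1 identifies the limiting mean and covariance. ∎

The same moment inequality gives the following fact:
$$\ell(a,b)-\ell_j\ \text{ is bounded in }L^4(\mathbb P_t)\ \text{ whenever }a\wedge b\asymp2^j.\tag{6}$$

### Proof of Lemma 3.2

(a) For $s>t$,
$$\frac{p_s}{p_t}=e^{-\ell(t,s-t)}R_s,\qquad R_s=\frac{p[t+1,s]\,p[s+1,n]}{p[t+1,n]},\qquad\mathbb E_tR_s=1.$$
The factor $e^{-\ell(t,s-t)}$ is the density of $\mathbb P_0$ with respect to $\mathbb P_t$ on $\sigma(x_{1:s})$. For $s\ge t+2^j$, the variable $e^{-\ell_j}$ is the corresponding density on a smaller $\sigma$-field. Hence
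$$e^{\ell_j-\ell(t,s-t)},\qquad s\ge t+2^j,$$
is a positive $\mathbb P_t$-martingale of mean one. By Doob's inequality, its maximum exceeds $y$ with probability at most $1/y$.

The same argument applies to $s<t$ with time reversed. Markov's inequality gives $\mathbb P_t(\sum_{s\in D_j}R_s>y|D_j|)\le1/y$. Outside these three events,
$$A_j\le y^2|D_j|e^{-\ell_j}\le Ly^2e^{W_j}.$$

(b) Let $I_j$ be the dyadic cell of length $2^j$ that contains $t$. For $j\le J$, its triple $(v,w]$ lies in $(0,n]$. Cancellation of densities gives
$$\log(p_t/q_{I_j})=\ell(t,w-t)+\ell(t-v,n-t)-\ell(t-v,w-t).$$
Both $t-v$ and $w-t$ lie in $[2^j,2^{j+1}]$. By (6) and a union bound, uniformly in $t$,
$$\max_{j\le J}|\log(p_t/q_{I_j})-\ell_j|=O_P(J^{1/4}).\tag{7}$$

Put $\Sigma_I=\sum_{s\in I\cap\mathcal C}p_s$. Summing over the cells $I$ of length $2^j$ that meet $\mathcal C$, and using $\int q_I=1$, we find
$$\bar{\mathbb P}\Big(\Sigma_{I_j}<\frac{2^jq_{I_j}}{J^2}\Big)=\frac1{|\mathcal C|}\sum_I\int\Sigma_I\,\mathbb I\Big(\Sigma_I<\frac{2^jq_I}{J^2}\Big)\le\frac{|\mathcal C|+2^{j+1}}{|\mathcal C|J^2}\le\frac C{J^2}.$$
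Thus, with probability $1-O(1/J)$, for all $j\le J$,
$$1+\sum_{i<j}A_i\ge\frac{\Sigma_{I_j}}{p_\tau}\ge\frac{2^jq_{I_j}}{J^2p_\tau}.$$
Now apply (7). ∎

### Proof of Lemma 3.3

By (6), $\log(p_\tau/p_0)=\ell_J+O_P(1)$. Hence
$$\log Z=-W_J+\log\Big(1+\sum_{j\le J}A_j\Big)+O_P(1).\tag{8}$$

Suppose $\kappa\ne1$, and put $c=\frac12|1-\kappa|\log2$. If $\kappa>1$, set $k=j$ and $V_k=W_j$. If $\kappa<1$, set $k=J-j$ and $V_k=W_j-W_J$. In both cases $V_k$ has mean $-2ck+O(1)$ and fourth central moment $O((1+k)^2)$. For large $y$,
$$\mathbb P_t\Big(\max_k\big(V_k+\tfrac32ck\big)>y\Big)\le C\sum_{k\ge0}\frac{(1+k)^2}{(y+k)^4},$$
and the right side tends to zero as $y\to\infty$.

Lemma 3.2(a), with $y(1+k)^2$ in place of $y$, gives $\max_jA_je^{-W_j}(1+k)^{-4}=O_P(1)$. Therefore, uniformly in $t$,
$$\max_je^{cj}A_j=O_P(1)\quad(\kappa>1),\qquad\max_je^{c(J-j)}e^{-W_J}A_j=O_P(1)\quad(\kappa<1).\tag{9}$$
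If $\kappa<1$, then also $e^{-W_J}\to0$ in probability, and (8) gives assertion 1. If $\kappa>1$, then $\log Z=-W_J+O_P(1)$, and Corollary 3.1 gives assertion 3.

Now let $\kappa=1$. Lemma 3.2(a) with $y=J^2$ shows that, with probability tending to one,
$$\log A_j\le W_j+C\log J\quad\text{for all }j\le J.\tag{10}$$
Together with Lemma 3.2(b), this yields, uniformly in $k\le J+1$,
$$\log\Big(1+\sum_{j<k}A_j\Big)=\max_{j\le k\wedge J}W_j+o_P(\sqrt J).\tag{11}$$
So $\log Z=\max_{j\le J}(W_j-W_J)+o_P(\sqrt J)$. Corollary 3.1 and the reflection principle give assertion 2. ∎

### Proof of Theorem 3.2

For every event $E$ determined by the data and every $R>0$,
$$\bar{\mathbb P}(E)\le R\,\mathbb P_0(E)+\bar{\mathbb P}(Z>R).\tag{12}$$
Let $\kappa<1$. Then $Z$ is tight, so $\mathbb P_0(E_n)\to0$ implies $\bar{\mathbb P}(E_n)\to0$. Choose $R\ge1$ with $\bar{\mathbb P}(Z>R)\le1/2$ for all large $n$. Then (12) gives $\varphi_n(\mathfrak T)\ge1/(2R)$ for every test.

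Under $\mathbb P_0$, each ratio $p_t/p_0$ and $q_I/p_0$ has mean one. There are at most $\log_2n$ admissible cell lengths, and at most $n/2^j$ cells of length $2^j$. By Markov's inequality, both tests have type I error at most $\delta/2$.

Under $\mathbb P_t$, (6) and (7) give, uniformly in $t\in\mathcal C_n$,
$$\max_{j\le J}\log\frac{2^jq_{I_j}}{np_0}=\max_{j\le J}(W_j-W_J)+O_P(J^{1/4}).$$
If $\kappa=1$, the right side divided by $\sigma\sqrt{J\log2}$ converges in law to $|N|$, which is almost surely positive. If $\kappa>1$, it grows linearly in $J$. In both cases it exceeds $\log(2\delta^{-1}\log_2n)$ with probability tending to one.

Finally, $\log(p_t/p_0)=(\kappa+o_P(1))\log n$ uniformly in $t$. This proves the assertion about the GLRT. ∎

### Proof of Corollary 3.2

Let $n$ be a power of two, and observe the increments of $Y$ on the grid of mesh $1/n$, multiplied by $n^H$. Let $Q_s$ be their law given $\vartheta=s$, and put $t=\lceil ns\rceil$. We compare $Q_s$ with the law $\mathbb P_t$ for fractional Gaussian noise. The two laws agree after coordinate $t$ is deleted.

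Under either law, the conditional variance of coordinate $t$ given the others lies in $[c,2]$ for some $c>0$. For the lower bound, this coordinate contains an increment of rescaled length at least $1/2$ at the end of one of the two independent pieces. By the moving average representation, an increment of length $\alpha$ has conditional variance at least $c_H\alpha^{2H}$ given all earlier increments. By time reversal, the same holds given all later increments.

The conditional means have second moments at most $2$. Hence $\mathrm{KL}(Q_s\|\mathbb P_t)\le C$, and the entropy inequality gives
$$Q_s(E)\le\frac{C+\log2}{\log(1/\mathbb P_t(E))}.\tag{13}$$

Fix $\epsilon<1/4$ and condition on $\vartheta\in[2\epsilon,1-2\epsilon]$. For large $n$, the law of $\lceil n\vartheta\rceil$ is at most a constant times the uniform law on $\mathcal C_n$.

- If $\kappa\ge1$, Theorem 3.2 and (13) give tests whose two errors tend to zero. The conditional law of $Y$ is therefore singular to that of $B$.
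- If $\kappa<1$, they show that grid events of vanishing probability for $B$ have vanishing probability for $Y$. Every Borel set of $C[0,1]$ can be approximated by grid events under the sum of the two laws. The conditional law of $Y$ is therefore absolutely continuous.

Letting $\epsilon\downarrow0$ removes the conditioning.

It remains to prove equivalence when $\kappa<1$. Split a linear functional of the path into its parts before and after $s$. Its variance for $B$ is at most twice its variance for $Y$ given $\vartheta=s$. So the Cameron–Martin space of each conditional law contains that of $B$, and the law of $Y$ is quasi-invariant under the Cameron–Martin shifts of $B$. The set where its density is positive is then invariant under these shifts up to null sets. By the Gaussian zero–one law [Bogachev, 1998, Theorem 2.5.2], such a set has measure $0$ or $1$. Here its measure must be $1$. ∎

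### Proof of Theorem 3.3

Let $\Pi(m)$ be the posterior mass within distance $m$ of $\tau$. For every estimator and every $\eta>0$,
$$\bar{\mathbb P}(|\hat\tau-\tau|\le m)\le\eta+\bar{\mathbb P}(\Pi(2m)>\eta).\tag{14}$$
Indeed, if $|\hat\tau-\tau|\le m$ and $\Pi(2m)\le\eta$, then $\tau$ lies in the ball of radius $m$ about $\hat\tau$, and that ball has posterior mass at most $\eta$. Conditionally on the data, this has probability at most $\eta$.

*Case $\kappa<1$.* We have $\bar{\mathbb P}(Z\le\eta)=\mathbb E_0[Z\,\mathbb I(Z\le\eta)]\le\eta$, so $1/Z=O_P(1)$. By (8) and (9),
$$\Pi(2m)\le O_P(1)\Big(e^{-W_J}+\sum_{j:\,2^j\le2m}e^{-c(J-j)}\Big).$$
This tends to zero in probability when $m=o(n)$. Apply (14).

*Case $\kappa>1$.* For $k\le J$, an error of at least $2^k$ by the maximum likelihood estimator forces $A_j\ge1$ for some $j\ge k$. Apply (9).

*Case $\kappa=1$.* Let $k=\lfloor\gamma\log_2n\rfloor$, $M_-=\max_{j\le k}W_j$ and $M_+=\max_{k\le j\le J}W_j$. By Corollary 3.1, $(M_--M_+)/\sqrt J$ has a limit law with no atom at zero, and moving $k$ by a bounded amount changes $M_\pm$ by $o_P(\sqrt J)$. Lévy's arcsine law for the time of the Brownian maximum gives
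$$\bar{\mathbb P}(M_->M_+)\to\frac2\pi\arcsin\sqrt\gamma.$$

The balls of radii $n^\gamma$ and $2n^\gamma$ about $\tau$ contain the shells $j<k$ and miss the shells $j\ge k+2$. By (10) and (11), the sum of $p_s/p_\tau$ is

- $\exp(M_-+o_P(\sqrt J))$ over either ball,
- at most $\exp(M_++o_P(\sqrt J))$ over its complement, and
- $\exp(M_-\vee M_++o_P(\sqrt J))$ over all of $\mathcal C_n$.

Thus $\Pi(n^\gamma)$ and $\Pi(2n^\gamma)$ both equal $\mathbb I(M_->M_+)+o_P(1)$. The upper bound follows from (14). When $\Pi(n^\gamma)>1/2$, every posterior median lies within $n^\gamma$ of $\tau$, which gives the lower bound. ∎

### Proof of Theorem 4.1

Since $V$ increases with $m$, we may assume $m\to\infty$. In all three cases $m=o(\lambda)$.

For an integer $r$ and $i\ge1$, let $\mathcal C^{(i)}=(ir,(i+1)r]$ and $n_i=(i+2)r$. Let $F_i$ be the event that exactly one restart occurs before time $n_i$ and that it lies in $\mathcal C^{(i)}$. These events are disjoint, and
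$$\mathbb P(F_i)\le r/\lambda,\qquad\sum_i\mathbb P(F_i)\ge1-3r/\lambda.$$
The second bound holds because some $F_i$ occurs unless $\tau\le r$ or a second restart follows within $2r$ steps.

Given $F_i$, the point $\tau$ is uniform on $\mathcal C^{(i)}$. With sample size $n_i$, this interval has scale $\log_2r+O(1)$, with $L$ independent of $i$. Lemma 3.3 therefore applies to the corresponding ratio $Z_i$, uniformly in $i$.

*Upper bound.* Take $r=m$. On $F_i$, success implies $ir<T\le n_i$, an event determined by $x_{1:n_i}$. The $\mathbb P_0$-probabilities of these events sum to at most $2$. By (12), for every $R>0$,
$$V(\lambda,m)\le\frac{3m}\lambda+\frac{2Rm}\lambda+\sup_i\mathbb P(Z_i>R\mid F_i).$$
In case 1 take $R=\sqrt{\lambda/m}$. In cases 2 and 3 take $R=\lambda/(m\log\lambda)$. The first two terms tend to zero. By Lemma 3.3, the third tends to $0$, $\mathbb P(|N|>z)$ and $\mathbb P(N>-z)$, respectively.

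*Lower bound.* Conditioning on the data at the alarm gives $\mathbb P(T_{BO}\le\tau)\le1/(1+\log\lambda)$. Take $r=\lfloor m/2\rfloor$, so that $n_i\le\tau+m$ on $F_i$. Keeping only the configurations with a single restart in $\mathcal C^{(i)}$ shows that the posterior odds at time $n_i$ are at least $rZ_i/\lambda$. Hence
$$\mathbb P(\tau<T_{BO}\le\tau+m)\ge\Big(1-\frac{3r}\lambda\Big)\inf_i\mathbb P\Big(Z_i\ge\frac{\lambda\log\lambda}r\,\Big|\,F_i\Big)-\frac1{1+\log\lambda}.$$
The logarithm of this threshold differs from $\log R$ by $O(\log\log\lambda)=o(\sqrt{\log m})$. Lemma 3.3 therefore gives the same limits as in the upper bound for cases 2 and 3. ∎
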